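# Rehearsal in Branching Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where in a tree-structured trajectory an agent should explore. In the branching reinforcement learning model of Du and Chen, a tree that grows at rate $\mu>1$ for $H$ steps can have value of order $G=\mu^H$. With $S$ states, $N$ base actions and $K$ episodes, regret of order $G\sqrt{SNK}$ can then be forced. However, a decision that puts $G$ at stake at the root may recur near the leaves, where it can be rehearsed cheaply. We determine what rehearsal is worth. If each state can be visited $R$ times per episode in expectation, then for every $K$ the minimax regret is
$$G\cdot\min\Big\{K,\ \sqrt{SNK},\ \frac{SNG}{R}+\Big(\frac{SNK^2}{R}\Big)^{1/3}\Big\},$$
up to factors polylogarithmic in $G,S,N,K$. At this precision, rehearsal helps exactly when $R$ exceeds $\sqrt G$. The regret curve then has a plateau and a $K^{2/3}$ phase, and the gain can be exponential in $H$. We also show that polynomial mistake bounds are incompatible with minimax regret, and we give matching bounds for reward-free exploration.

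## 1. Introduction

Branching reinforcement learning (branching RL) was introduced by Du and Chen (2022) to model hierarchical recommendation. The agent offers $m$ base actions at once. Each one may be triggered, and each triggered action yields a reward and a successor state. An episode is therefore a random tree.

Du and Chen assume that trigger probabilities are at most $1/m$, so that generations do not grow in expectation. They justify this with an instance that has trigger probabilities up to $\mu/m$, for $\mu>1$, and forces regret of order $\mu^H\sqrt{SNK}$.

In that instance the important states occur only at the second step. In many systems states can recur, for example because a user returns to the main menu. A growing tree then offers a special opportunity. A mistake at the root costs up to $G=\mu^H$ and yields one observation. The same mistake near the leaves costs $O(1)$ per observation, and exponentially many observations are available. This raises our question:

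> How much can an agent gain by rehearsing its early decisions deep in the tree?

The answer depends on the *abundance* $R$, the number of times per episode that the agent can arrange to visit any one chosen state.

Three difficulties arise. (i) The agent must learn how to grow a tree and steer it toward a state, without knowing $R$. (ii) One episode can multiply a visit count by an exponential factor, which obstructs the usual counting arguments. (iii) A lower bound must account both for the number of rehearsal samples and for their arrival in rare, large batches.

Our contributions are as follows.

- We determine the minimax regret for every $K$, and for every $R$ up to a constant fraction of $G$, within polylogarithmic factors. On any fixed communicating instance with growth rate $\lambda>1$, our algorithm has regret $\tilde O(\lambda^H+(\lambda^HK)^{2/3})$. The exponent $2/3$ is necessary even with one state.
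- We show that a minimax agent must sometimes play very bad policies in exponentially many episodes.
- For reward-free exploration, we show that $\tilde\Theta\big(\frac{SN}{R}(G+G^2/\varepsilon^2)\big)$ episodes are necessary and sufficient.

All proofs are in the Appendix.

## 2. Related Work

**Branching RL.** The closest work is Du and Chen (2022), whose model and maximization oracle we adopt. Their upper bounds do not cover growing trees, and their exponential lower bound uses an instance with $R\le1$.

We rely on none of their bounds. In particular, the second-moment bound $3H^2$ in their Lemma 5 fails for $m\ge2$ and large $H$: when $q\equiv1/m$, the number of nodes has variance $(1-1/m)\sum_{j<H}j^2$. This concerns only powers of $H$, which our rates do not resolve.

**Controlled populations.** Rothblum and Whittle (1982) study optimal growth in known branching MDPs. Hahn et al. (2021) prove that Q-learning converges in such models. Laroche et al. (2021) study a bandit whose arms affect the size of a capped population along a single trajectory. To our knowledge, the value of recurring states in a growing tree has not been quantified.

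**Sample collection.** Rewarding visits to under-sampled pairs goes back to R-max (Brafman and Tennenholtz, 2002). It is used by Zhang et al. (2021), Tarbouriech et al. (2021) and Al-Marjani et al. (2023). The last two papers collect prescribed samples in ordinary MDPs, with additive costs at least quadratic in $S$. We combine this idea with the Q-learning analysis of Jin et al. (2018) and the stages of Zhang et al. (2020). Reading each tree depth-first lets us handle exponentially large episodes at a cost linear in $S$.

**Costly information.** The exponent $2/3$ is familiar from bandits with paid observations (Seldin et al., 2014; Krueger et al., 2020). Here no price is imposed, and the cost comes from the dynamics. Optimism and posterior sampling are known to overlook informative actions in structured bandits (Russo and Van Roy, 2014; Lattimore and Szepesvári, 2017). In ordinary tabular RL, by contrast, optimism gives near-minimax regret together with polynomial mistake bounds (Dann et al., 2017).

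## 3. Problem Formulation

**Branching MDP.** There are $S$ regular states, an ending state $s_\perp$, and $N$ base actions. A family $\mathcal A$ of super actions, each of size $m\ge2$, covers the base actions.

Playing base action $a$ in state $s$ has a random *outcome* $s'\sim P(\cdot|s,a)$. With probability $q(s,a)$ the action is triggered, pays $r(s,a)\in[0,1]$, and leads to a regular state drawn from $p(\cdot|s,a)$. Otherwise the outcome is $s_\perp$ and the branch ends. Outcomes are drawn independently.

Before episode $k$, the agent chooses a deterministic policy $\pi^k=(\pi^k_h)_{h\le H}$, where $\pi_h^k$ maps states to $\mathcal A$. This choice may be randomized. The initial state $s_1^k$ is then drawn from a fixed distribution $\nu$, and the whole tree is observed. A *node* is a vertex at one of the steps $1,\dots,H$ whose state is regular.

**Values.** With $V^\pi_{H+1}=0$ and $V_h^\pi(s_\perp)=0$,
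$$V_h^\pi(s)=\sum_{a\in\pi_h(s)}q(s,a)\big(r(s,a)+p(\cdot|s,a)^\top V^\pi_{h+1}\big).$$
Write $V^\pi=\mathbb E_{s\sim\nu}V_1^\pi(s)$, and let $V_h^*,Q_h^*,V^*$ denote optimal values. A node that plays $A$ in state $s$ at step $h$ has *gap* $V_h^*(s)-Q_h^*(s,A)$. Unrolling the recursion gives
$$V^*-V^\pi=\mathbb E^\pi\Big[\sum_{\text{nodes }v}\mathrm{gap}(v)\Big].\tag{1}$$

**Regret minimization (RM).** The reward $r$ is known, and $\mathrm{Regret}(K)=\mathbb E\sum_{k\le K}(V^*-V^{\pi^k})$.

**Reward-free exploration (RFE).** The agent explores for at most $K$ episodes, then receives $r$ and outputs $\hat\pi$. It is $(\delta,\varepsilon)$-correct if, for each $r$, we have $V^*-V^{\hat\pi}\le\varepsilon$ with probability at least $1-\delta$.

Let $Z_t$ count the regular descendants $t$ generations below the root.

**Assumption 1 (Growth Envelope).** There are $\mu>1$ and $C\ge1$ such that $\mathbb E^\pi[Z_t\mid s_1=s]\le C\mu^t$ for all $\pi$, $s$ and $0\le t\le H$.

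The condition $q\le\mu/m$ gives this with $C=1$. Put $G=\mu^H$ and $B=CHG$. Then $V_h^*(s)\le CH\mu^{H+1-h}\le B$, and every subtree has at most $B$ nodes in expectation.

**Definition 2 (Abundance).** An instance is *$R$-abundant*, for $R>0$, if for each regular state $s$ some policy produces at least $R$ nodes with state $s$ per episode in expectation.

The policy may depend on $s$ and is unknown to the agent. Necessarily $R\le B$.

**Notation.** Let $L=2\ln(4SNHKm^H/\delta)$, so that $L\ge\max\{H,4\}$. The symbols $O$ and $\Omega$ hide constants depending on $m,\mu,C$. A tilde also hides powers of $L=O(\log(SNKG/\delta))$. Define
$$\Phi(K,R)=G\min\Big\{K,\ \sqrt{SNK},\ \frac{SNG}{R}+\Big(\frac{SNK^2}{R}\Big)^{1/3}\Big\}.$$

## 4. Properties of Growing Branching MDPs

### 4.1 Communication Implies Abundance

Draw an edge $s\to s'$ between regular states when $P(s'|s,a)>0$ for some $a$. Call an instance *communicating* if this graph has an edge and is strongly connected.

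**Lemma 3.** For every communicating instance there are $\lambda,c>0$ and $C\ge1$, independent of $H$, such that
$$\lambda^t/C\le\max_\pi\mathbb E^\pi[Z_t\mid s_1=s]\le C\lambda^t\quad\text{for all }s,t.$$
The instance is $c\lambda^H$-abundant whenever $H\ge S$.

**Remark 1.** We call $\lambda$ the growth rate. If $\lambda>1$, Assumption 1 holds with $\mu=\lambda$, and we may take $R=\Theta(G)$ as $H\to\infty$.

### 4.2 The Value of Samples

Let $n$ be a positive multiple of $H$, and take $n$ independent outcomes of each pair $(s,a)$. Split them into $H$ equal batches, and let $\hat P_h$ be the empirical law of batch $h$. The *plug-in policy* $\hat\pi$ is computed by backward induction, using $\hat P_h$ at step $h$.

**Lemma 4 (Plug-in Error).** Let $\Gamma=6mC^2H^2\sqrt{HL}$. For each $r$, with probability at least $1-\delta/(2K)$,
$$V^*-V^{\hat\pi}\le\Gamma G/\sqrt n.$$
With $\Gamma\sqrt{1+S/L}$ in place of $\Gamma$, the same holds for all $r$ simultaneously.

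**Remark 2.** Rehearsing for $T$ episodes costs about $GT$. We hope that it yields $n\approx TR/(SN)$ samples per pair, after which the remaining episodes cost about $KG/\sqrt n$. Balancing these costs suggests $T=(SNK^2/R)^{1/3}$.

## 5. Rehearsal with Regret Minimization

### 5.1 Algorithm BranchRehearse

Our subroutine learns from artificial payoffs $u^k(s,a,s')\in[0,1]$ that are fixed before episode $k$. It needs only an oracle for linear maximization over $\mathcal A$.

> **Algorithm 1: DepthQ**, with parameter $\gamma\in(0,1/H]$.
>
> For every $(h,s,a)$, set $f_h(s,a)=2$ and create an empty buffer of capacity $H$. In episode $k$:
>
> 1. Let $\pi_h^k(s)$ maximize $\sum_{a\in A}f_h(s,a)$ over $A\in\mathcal A$. Let $\bar V_h^k(s)$ be the smaller of this maximum and $1$. Set $\bar V^k=0$ at $s_\perp$ and at step $H+1$.
> 2. Play $\pi^k$, and *read* the nodes in depth-first preorder. To read a node with step $h$ and state $s$, take each $a\in\pi_h^k(s)$ with its outcome $s'$, and append $y=u^k(s,a,s')+\bar V^k_{h+1}(s')$ to buffer $(h,s,a)$.
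> 3. After the first node that fills a buffer, *interrupt* the reading and discard the rest of the tree.
> 4. For each full buffer, with capacity $\ell$ and mean $\bar y$, set $f_h(s,a)=(1+\gamma)\bar y+8L/(\gamma\ell)$. Empty the buffer and raise its capacity to $\lfloor(1+1/H)\ell\rfloor$.

The reading order matters. At an interruption, at most $m$ nodes per step are unread children of read nodes, however large the tree is.

**Collecting samples.** The procedure $\mathrm{Collect}(n)$ runs DepthQ with $\gamma=1/H$. A pair $(s,a)$ is *unfinished* until $n$ of its outcomes have been read, counting all steps together. Pairs that are unfinished at the start of an episode have payoff $1/n$, and the others have payoff $0$. Reading is also interrupted after any node that finishes a pair. Once all pairs are finished, the procedure returns the first $n$ outcomes of each.

**Lemma 5 (Collection Time).** Let $\Lambda=510mH^4L^2$. On an $R$-abundant instance, consider a run of $\mathrm{Collect}(n)$ limited to $K$ episodes. With probability at least $1-\delta/(2K)$, it plays at most $\Lambda SN\max\{n,B\}/R$ episodes.

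The *doubling schedule* runs $\mathrm{Collect}(H),\mathrm{Collect}(2H),\mathrm{Collect}(4H),\dots$, each from scratch.

> **Algorithm 2: BranchRehearse.** Set $\delta=1/(Km^H)$. If $K\le SN$, play arbitrarily. Otherwise follow the doubling schedule. After episode $t$, let $n$ be the quota of the last completed run, or $0$ if there is none.
>
> 1. If $t\sqrt n\ge K$, *commit*: play that run's plug-in policy in all remaining episodes.
> 2. Otherwise, if $t\ge\sqrt{SNK}$, *fall back*: spend the remaining episodes on a fresh DepthQ with $\gamma=H^{-1}\sqrt{SN/K}$ and payoff $r(s,a)\mathbf 1\{s'\ne s_\perp\}/B$.

### 5.2 Regret Upper Bound

**Theorem 6 (Regret Upper Bound).** On every $R$-abundant instance satisfying Assumption 1, BranchRehearse has $\mathrm{Regret}(K)=\tilde O(\Phi(K,R))$.

**Remark 3.** The algorithm does not know $R$, and it uses $B$ only in the fallback. On a fixed communicating instance with growth rate $\lambda>1$, Lemma 3 gives regret $\tilde O(G+(GK)^{2/3})$, where $G=\lambda^H$ and the constants depend on the instance. Thus $\lambda^{H/2}$ episodes together lose only $\mathrm{poly}(H)\cdot G$.

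**Remark 4.** Put $z=K/(SN)$ and $\kappa=G/R$. If $R\le\sqrt G$, then
$$\kappa+(z^2/R)^{1/3}\ge\kappa^{1/4}(z^2/R)^{1/4}\ge\sqrt z,$$
so the third term of $\Phi$ never helps. If $\sqrt G<R\le G$, there are five phases.

| Range of $z$ | Order of $\Phi/(GSN)$ |
|---|---|
| $z\le1$ | $z$ |
| $1\le z\le\kappa^2$ | $\sqrt z$ |
| $\kappa^2\le z\le\kappa\sqrt G$ | $\kappa$ (a plateau) |
| $\kappa\sqrt G\le z\le R^2$ | $(z^2/R)^{1/3}$ |
| $z\ge R^2$ | $\sqrt z$ |

For $z\ge1$, the largest gain over $G\sqrt{SNK}$ is of order $(R^2/G)^{1/4}$. It occurs at the end of the plateau.

### 5.3 Regret Lower Bounds

For all lower bounds, fix $1<\mu<m$. The hard instances satisfy $q\le\mu/m$. Call the parameters *admissible* if $S\ge3$, $N\ge3m$ is a multiple of $m$, $H\ge\log_2S+3$, and $0<R\le G/(2\mu)$. The last restriction loses only a constant factor, since $q\le\mu/m$ forces $R\le G/(\mu-1)$.

**Theorem 7 (Regret Lower Bound).** For admissible parameters, every $K$ and every agent, some $R$-abundant instance has
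$$\mathrm{Regret}(K)=\Omega\Big(G\min\Big\{K,\ \sqrt{SNK},\ \frac{SNG}{HR}+\Big(\frac{SNK^2}{R}\Big)^{1/3}\Big\}\Big).$$

Together with Theorem 6, this shows that the minimax regret is $\tilde\Theta(\Phi(K,R))$. The exponent $2/3$ appears even when there is no navigation at all.

**Theorem 8 (One State).** Let $S=1$, $N=2m$ and $H\ge2$. There is $c'=c'(\mu)>0$ such that, for $K\le c'G^2$, every agent has regret $\Omega((GK)^{2/3})$ on some $G/(2\mu)$-abundant instance.

Call episode $k$ a *blunder* if $V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\ge G/4$.

**Theorem 9 (Blunders Are Necessary).** Take admissible parameters. Suppose an agent makes at most $T_0$ blunders in expectation during $K$ episodes on every communicating $R$-abundant instance with $q\le\mu/m$. Then on some such instance,
$$\mathrm{Regret}(K)=\Omega\Big(GK\min\Big\{1,\sqrt{\frac{SN}{K+T_0R}}\Big\}\Big).$$

**Remark 5.** Take $R=G/(2\mu)$ and $K=\lceil SNG\rceil$. The minimax regret is $\tilde\Theta(SNG^{4/3})$, whereas Theorem 9 gives
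$$\Omega\Big(SNG^{3/2}\big/\sqrt{1+T_0/(SN)}\Big).$$
So an agent with a mistake bound polynomial in $S,N,H,\log K$ misses the minimax rate by $\mu^{H/6}$, up to polynomial factors.

## 6. Rehearsal with Reward-Free Exploration

### 6.1 Algorithm and Upper Bound

The doubling schedule never uses $r$. We run it for $K$ episodes and, once $r$ is revealed, return the plug-in policy of the last completed run.

**Theorem 10 (Sample Complexity Upper Bound).** On $R$-abundant instances satisfying Assumption 1, this agent is $(\delta,\varepsilon)$-correct whenever
$$K>\frac{\Lambda SN}{R}\Big(\frac{4\Gamma^2G^2}{\varepsilon^2}+2LB\Big)=\tilde O\Big(\frac{SN}{R}\Big(\frac{G^2}{\varepsilon^2}+G\Big)\Big).$$
Multiplying the $\varepsilon^{-2}$ term by $1+S/L$ makes the guarantee simultaneous over all rewards.

### 6.2 Lower Bound

**Theorem 11 (Sample Complexity Lower Bound).** Take admissible parameters with $R\ge1$. Let $\delta<1/7$ and $\varepsilon\le\min\{G/32,\sqrt{GR}\}$. An agent that is $(\delta,\varepsilon)$-correct on all $R$-abundant instances with $q\le\mu/m$ needs
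$$K=\Omega\Big(\frac{SN}{R}\Big(\frac{G^2}{\varepsilon^2}+\frac GH\Big)\Big).$$

**Remark 6.** Accuracy $\varepsilon=\sqrt G$ is exponentially small relative to $G$. It requires $\Omega(SNG)$ episodes when $R=1$, but only $\tilde O(SN)$ when $R=\Theta(G)$.

## 7. Conclusion and Future Work

In a growing branching MDP, the cost of learning depends on how often the states can be made to recur. We have determined this dependence for regret minimization and reward-free exploration.

Our rates leave the powers of $H=\log_\mu G$ open. The dependence on $S$ in the lower bounds uses a random initial state, although for $S=3$ the initial state is fixed. The plateau lower bound uses the protocol of one deterministic policy per episode. It would be interesting to know how far the plateau drops when nodes in the same state and step may act differently.

# Appendix

## A. Proofs for Properties of Growing Branching MDPs

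### A.1 Proof of Lemma 3

The first part is the classical eigenvector argument for optimal growth (cf. Rothblum and Whittle, 1982). For $\phi\ge0$ on the regular states, let
$$(\mathcal T\phi)(s)=\max_{A\in\mathcal A}\sum_{a\in A}\sum_{s'\ne s_\perp}P(s'|s,a)\phi(s').$$
This map is continuous, monotone and positively homogeneous, and $\max_\pi\mathbb E^\pi[Z_t\mid s_1=s]=(\mathcal T^t\mathbf 1)(s)$.

Every state has an incoming edge, so $\mathcal T\phi\ne0$ whenever $\phi\ne0$. Brouwer's theorem, applied to $\phi\mapsto\mathcal T\phi/\|\mathcal T\phi\|_1$ on the simplex, gives $\mathcal T\phi=\lambda\phi$ with $\lambda>0$. If $s\to s'$ and $\phi(s')>0$, then $\phi(s)>0$. Hence $\phi$ is positive everywhere. Applying $\mathcal T^t$ to $\phi/\max\phi\le\mathbf 1\le\phi/\min\phi$ proves the first claim, with $C=\max\phi/\min\phi$.

Let $\alpha$ be the smallest positive entry of $P$, and fix a target $s$. Use the first $H-S$ steps to produce at least $\lambda^{H-S}/C$ nodes at step $H-S+1$ in expectation. Afterwards, play actions along shortest paths to $s$. The subtree of each such node contains at least $\alpha^{S-1}$ nodes with state $s$ in expectation. So $c=\alpha^{S-1}\lambda^{-S}/C$ works. ∎

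### A.2 Proof of Lemma 4

Let $\hat V_h$ be the optimal empirical values. Put $M_h=1+\|\hat V_{h+1}\|_\infty$ and $\beta=\sqrt{HL/(2n)}$.

The function $s'\mapsto r(s,a)\mathbf 1\{s'\ne s_\perp\}+\hat V_{h+1}(s')$ takes values in $[0,M_h]$ and is independent of batch $h$. By Hoeffding's inequality, its means under $\hat P_h(\cdot|s,a)$ and $P(\cdot|s,a)$ differ by at most $\beta M_h$. This holds for all $(h,s,a)$ except with probability $2SNHe^{-L}\le\delta/(2K)$.

Unroll these errors in the true model, once along an optimal policy and once along $\hat\pi$. Assumption 1 gives, pointwise,
$$\max\{V_h^*-\hat V_h,\ \hat V_h-V_h^{\hat\pi}\}\le m\beta\sum_{t=h}^HC\mu^{t-h}M_t.\tag{2}$$

Suppose first that $mCH\beta\le1/2$. We claim that $M_t\le4CH\mu^{H-t}$. This holds for $t=H$. If it holds for all $t\ge h$, then the right side of (2) is at most $4mC^2H^2\beta\mu^{H-h}\le2CH\mu^{H-h}$. Hence
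$$M_{h-1}\le1+CH\mu^{H+1-h}+2CH\mu^{H-h}\le4CH\mu^{H+1-h},$$
which proves the claim. Adding the two bounds in (2) at $h=1$ gives
$$V^*-V^{\hat\pi}\le8mC^2H^2\beta G\le\Gamma G/\sqrt n.$$
If $mCH\beta>1/2$, the middle expression exceeds $B$, so the bound is trivial.

For the simultaneous statement, take $\beta=\sqrt{H(L+S)/(2n)}$. Apply the one-sided Hoeffding inequality to all $2^{S+1}$ sets of outcomes. With the same failure probability, every $\hat P_h(\cdot|s,a)$ is within $\beta$ of $P(\cdot|s,a)$ in total variation. Then (2) holds for every $r$. ∎

## B. Proofs for Regret Minimization

### B.1 Concentration

Fix a run of DepthQ with at most $K$ episodes. The successive contents of a buffer form *blocks*, with capacities $\ell_1=H,\ell_2,\dots$. Since $\ell_j\ge H$,
$$(1+1/(2H))\ell_j\le\ell_{j+1}\le(1+1/H)\ell_j.$$
Thus $\ell_j\ge e^{(j-1)/(3H)}$. A buffer receives at most $Km^H$ entries, so it starts at most $2+3H\ln(Km^H)\le2HL$ blocks. The number $I$ of interrupted episodes, including those caused by finished pairs, therefore satisfies
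$$I\le2SNH^2L+SN\le3SNH^2L.\tag{3}$$

Call an unread child of a read node *pending*. By the depth-first order, an interrupted episode has at most $m$ pending nodes at each step. Other episodes have none.

The decision to read a node does not depend on that node's outcomes. We may therefore generate the outcomes that are read from independent i.i.d. lists. The lists can be indexed by triples $(h,s,a)$, as in this subsection, or by pairs $(s,a)$, as needed for Lemma 4.

Let $\bar Y$ be the mean of $\ell$ i.i.d. variables in $[0,2]$ with expectation $\xi$. Their variance is at most $2\xi$. For $\gamma\in(0,1]$, Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
$$|\bar Y-\xi|\le2\sqrt{\frac{\xi L}{\ell}}+\frac{4L}{3\ell}\le\frac\gamma2\xi+\frac{4L}{\gamma\ell}.\tag{4}$$
On this event,
$$\xi\le(1+\gamma)\bar Y+\frac{8L}{\gamma\ell}\le(1+2\gamma)\xi+\frac{16L}{\gamma\ell}.\tag{5}$$

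A *reference* is a fixed payoff $u^\circ\in[0,1]$ whose optimal values $U_h$ are at most $1$. Here $U$ vanishes at $s_\perp$ and at step $H+1$, and
$$y^\circ=u^\circ(s,a,s')+U_{h+1}(s'),\qquad F_h(s,a)=\mathbb E_{s'}[y^\circ],\qquad U_h(s)=\max_{A\in\mathcal A}\sum_{a\in A}F_h(s,a).$$

For each run we use at most $SN$ nonzero references. Let $\mathcal E$ be the event that the following hold for each of them:

- Inequality (5) holds for the values $y^\circ$ in every completed block.
- Inequality (4), with $\gamma=1$, holds for $U_1(s_1^1),\dots,U_1(s_1^T)$ for every $T\le K$.

There are at most $SN(SNHKm^H+K)$ conditions, so $\Pr[\mathcal E]\ge1-\delta/(2K)$. For the zero reference these conditions always hold.

### B.2 Optimism and Telescoping

For a read node $v$ with episode $k$, step $h$, state $s$ and action $A$, put
$$U(v)=U_h(s),\qquad\bar V(v)=\bar V_h^k(s),\qquad\Delta(v)=U_h(s)-\sum_{a\in A}F_h(s,a)\ge0.$$

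**Lemma 12.** Suppose that $\mathcal E$ holds and $u^k\ge u^\circ$ for all $k\le T$. Then $\bar V_h^k\ge U_h$ for all $k\le T$, and
$$\sum_{k\le T}(\bar V_1^k-U_1)(s_1^k)+\sum_v\Delta(v)\le e^2\Big(\Xi+2\gamma\sum_vU(v)+\frac{33mSNH^2L^2}{\gamma}\Big).$$
Here $v$ ranges over the nodes read in the first $T$ episodes, and $\Xi$ is the sum of $u^k-u^\circ$ over their outcomes.

*Proof.* Initially $f_h=2\ge F_h$. If $f\ge F$ in all earlier episodes, then $\bar V\ge U$ in those episodes, so every stored entry satisfies $y\ge y^\circ$. By (5), each update preserves $f\ge F$. This proves the first claim.

Let $D_h$, $\Delta_h$ and $W_h$ be the sums of $\bar V(v)-U(v)$, $\Delta(v)$ and $U(v)$ over read nodes at step $h$. Let $\Xi_h$ be the part of $\Xi$ from step $h$. By the choice of $\pi^k$, the quantity $D_h+\Delta_h$ is at most the sum of $f_h(s,a)-F_h(s,a)$ over all entries at step $h$, with $f$ evaluated when the entry is made.

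Fix a buffer. Its first block contributes at most $2H\le32L/\gamma$. By (5), each entry of block $j+1$ contributes at most
$$\frac{1+\gamma}{\ell_j}\sum_{\text{block }j}(y-y^\circ)+2\gamma F_h(s,a)+\frac{16L}{\gamma\ell_j}.$$
There are at most $(1+1/H)\ell_j$ such entries. Sum over blocks and buffers, using $\gamma\le1/H$ and $\sum_{a\in A}F_h(s,a)\le U_h(s)$. This gives
$$D_h+\Delta_h\le(1+1/H)^2\sum_{\text{step }h}(y-y^\circ)+2\gamma W_h+\frac{64SNHL^2}{\gamma}.$$

For $h<H$, each regular outcome is a read node or a pending node, and $\bar V-U\le1$. Hence
$$\sum_{\text{step }h}(y-y^\circ)\le\Xi_h+D_{h+1}+mI.$$
This also holds for $h=H$, with $D_{H+1}=0$. By (3), $mI\le mSNHL^2/\gamma$. Since $m\ge2$, the quantity $E_h=D_h+\sum_{t\ge h}\Delta_t$ satisfies
$$E_h\le(1+1/H)^2\Big(E_{h+1}+\Xi_h+2\gamma W_h+\frac{33mSNHL^2}{\gamma}\Big).$$
Iterating, and using $(1+1/H)^{2H}\le e^2$, proves the lemma. ∎

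### B.3 Collection Time

*Proof of Lemma 5.* To each pair $(s^*,a^*)$ attach the reference
$$u^\circ(s,a,s')=\frac{\mathbf 1\{(s,a)=(s^*,a^*)\}}{\max\{n,B\}}.$$
A node plays this pair at most once, so $U\le1$. By abundance, some policy places at least $R/H$ nodes in state $s^*$ at a single step, in expectation. Playing $a^*$ at that step shows that
$$\mathbb E_\nu U_1\ge\frac{R}{H\max\{n,B\}}.$$

Assume $\mathcal E$, and let $T$ be the last episode played. Each pair earns $1/n$ at most $n$ times, because reading stops when the pair is finished. Lemma 12 with the zero reference therefore has $\Xi\le SN$, and gives
$$\sum_{k\le T}\bar V_1^k(s_1^k)\le252\,mSNH^3L^2.$$

Some pair is unfinished at the start of episode $T$. Its reference satisfies $u^\circ\le u^k$ for all $k\le T$. Optimism and (4) give
$$\frac{TR}{2H\max\{n,B\}}-4L\le\sum_{k\le T}U_1(s_1^k)\le252\,mSNH^3L^2.$$
Rearranging proves the lemma. ∎

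Define $\tau(x)=\Lambda SN(4x+2LB)/R$.

**Lemma 13 (Doubling Schedule).** Fix $r$, and run the doubling schedule for $K$ episodes. With probability at least $1-\delta$, both of the following hold.

(a) Every completed run with quota $n$ has plug-in error at most $\Gamma G/\sqrt n$.

(b) For every $x>0$ with $\tau(x)<K$, a run with quota at least $x$ is completed within $\tau(x)$ episodes.

*Proof.* There are at most $K$ runs, so Lemmas 4 and 5 hold for all of them with probability at least $1-\delta$. This gives (a).

For (b), let $j\ge0$ be least with $2^jH\ge x$, so that $2^jH\le2x+H$. The condition $\tau(x)<K$ implies $x\le KR\le KHm^H$, and hence $j+1\le L$. Therefore
$$\sum_{i\le j}\max\{2^iH,B\}\le4x+2H+LB\le4x+2LB.$$
By Lemma 5, runs $0,\dots,j$ together play at most $\tau(x)<K$ episodes, so they are all completed. ∎

### B.4 The Fallback

**Lemma 14.** The fallback has expected regret at most $250\,mH^3L^2B\sqrt{SNK}$.

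*Proof.* Take the fallback's own payoff as the reference. Then $U=V^*/B$, $\Xi=0$ and $\Delta(v)=\mathrm{gap}(v)/B$. By (1), it suffices to bound the expected sum of $\Delta$ over all nodes, read or unread.

Consider following $\pi^k$ before step $h$ and playing optimally afterwards. This earns at most $B$, so the expected sum of $U(v)$ over the nodes at step $h$ is at most $1$. Hence $\mathbb E\sum_vU(v)\le HK$, and Lemma 12 bounds the contribution of read nodes on $\mathcal E$.

Off $\mathcal E$, the read nodes contribute at most $KHm^H$. This adds at most $H$ in expectation.

Every unread node lies in the subtree of a pending node. Given what has been read, these subtrees are fresh, and each contributes at most $1$ in expectation. By (3), there are at most $mHI\le mSNH^2L^2/\gamma$ of them.

The regret divided by $B$ is therefore at most
$$2e^2\gamma HK+(33e^2+1)\frac{mSNH^2L^2}{\gamma}+H.$$
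Substituting $\gamma=H^{-1}\sqrt{SN/K}$ proves the lemma. ∎

### B.5 Proof of Theorem 6

If $K\le SN$, the regret is at most $BK$. Since $R\le B$, we have $\Phi\ge GK/(CH)$, and the claim follows.

Let $K>SN$. The algorithm begins with an initial segment of the doubling schedule, so Lemma 13 applies. Its failure event contributes at most $\delta KB\le B=\tilde O(\Phi)$. On its success event, committing after episode $t$ gives total regret at most
$$Bt+K\Gamma G/\sqrt n\le(B+\Gamma G)t.\tag{6}$$

Put $x=(KR/(SN))^{2/3}$ and $T^*=(SNK^2/R)^{1/3}$. Then $K/\sqrt x=SNx/R=T^*$, and
$$\tau(x)=\Lambda(4T^*+2LSNB/R)\ge T^*+1.$$

If $\tau(x)<\sqrt{SNK}$, Lemma 13(b) shows that the commit test succeeds by episode $\lfloor\tau(x)\rfloor$. By (6), the regret is $\tilde O(G\tau(x))$.

Otherwise, the algorithm commits or falls back by episode $\lceil\sqrt{SNK}\rceil$. By (6) and Lemma 14, the regret is $\tilde O(G\sqrt{SNK})$.

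In both cases the regret is $\tilde O(G\min\{\tau(x),\sqrt{SNK}\})=\tilde O(\Phi(K,R))$. ∎

### B.6 The Hard Instances

We use change of measure as in Auer et al. (2002), and a binary routing device as in Domingues et al. (2021).

Fix $\eta\in(0,1/4]$, and put $\rho=\mu R/G\le1/2$ and $d=N/m-2$. The super actions are disjoint sets $A_0,\dots,A_d,A_{\rm door}$. All rewards are $1$.

There are two special states, $g$ and $o$. The other $S-2$ states form a binary heap, called the *router*. It has depth at most $\log_2S$ and $b\ge S/4$ terminal states $x_1,\dots,x_b$. Note that $bd\ge SN/(12m)$. The initial state is uniform on the $x_i$.

In each state, the members of a super action share one trigger probability $q$ and one successor. Call $mq$ the *fertility*. For $\theta\in\{0,\dots,d\}^b$, the dynamics are as follows.

| State | Action | Fertility | Successor |
|---|---|---|---|
| $x_i$ | $A_0$ | $(1-\eta)\mu$ | $g$ |
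| $x_i$ | $A_j$, $1\le j\le d$ | $\mu$ if $j=\theta_i$, otherwise $(1-2\eta)\mu$ | $g$ |
| $x_i$ | $A_{\rm door}$ | $\rho\mu$ | $o$ |
| $g$ | any | $\mu$ | $g$ |
| $o$ | $A_0$ / any other | $\mu$ | $o$ / top of the router |
| inner router state | $A_0$ / any other | $\mu$ | first child / last child |

This is the *closed* version. In the *open* version, $A_{\rm door}$ acts at $g$ as it does at $x_i$, which makes the instance communicating. The pairs $(x_i,A_{\rm door})$ are called *doors*, as is $(g,A_{\rm door})$ in the open version.

**Abundance.** A policy can take a door at step 1, wait at $o$, and arrive at any chosen router state at step $H$. There is enough time because $H\ge\log_2S+3$. This produces $\rho\mu^{H-1}=R$ nodes there in expectation. Staying at $o$ or at $g$ produces at least as many. So both versions are $R$-abundant.

**Losses.** The policy and the initial state determine one state and one fertility $\mu_h$ at each step. The value is $\sum_{t\le H}\prod_{h\le t}\mu_h$. Playing $A_{\theta_i}$ and then staying at $g$ maximizes every one of these products.

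Call an episode a *detour* if its planned sequence of states and actions contains a door. Comparing the last products gives two facts:

- A first action other than $A_{\theta_i}$ loses at least $\eta G$.
- A detour loses at least $(1-\eta-\rho)G\ge G/4$, so it is a blunder.

**The prior.** Draw the $\theta_i$ independently, with probability $1/2$ for $0$ and $1/(2d)$ for each other value. Let $\mathbb P$ be the resulting law, and let $T$ be the expected number of detours.

Let $\mathbb P_{ij}$ be the law, given $\theta_i=j$, of the observations, the agent's randomness and the other coordinates of $\theta$. For every nonnegative function $X$ of these, $\mathbb E_{i0}X\le2\mathbb EX$. Put
$$\psi=\frac1{bd}\sum_{i=1}^b\sum_{j=1}^d\mathrm{TV}(\mathbb P_{i0},\mathbb P_{ij}).$$

**Lemma 15.** For any policy $\pi$ computed from the interaction, the expected fraction of indices $i$ with $\pi_1(x_i)\ne A_{\theta_i}$ is at least $(1-\psi)/2$. Moreover, there is $c_1=c_1(m,\mu)$ such that
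$$\psi\le c_1\eta\sqrt{\frac{K+TR}{SN}}\qquad\text{in both versions},\tag{7}$$
$$\psi\le c_1\eta\sqrt{\frac K{SN}}+c_1\frac{HTR}{SNG}\qquad\text{in the closed version}.\tag{8}$$

*Proof.* The probability of error at $x_i$ is at least
$$\frac1{2d}\sum_{j=1}^d\Big(\mathbb P_{i0}[\pi_1(x_i)\ne A_0]+\mathbb P_{ij}[\pi_1(x_i)=A_0]\Big).$$
Each summand is at least $1-\mathrm{TV}(\mathbb P_{i0},\mathbb P_{ij})$. This proves the first claim.

The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$. So one node playing $(x_i,A_j)$ contributes divergence at most $c_0\eta^2$, where $c_0=4\mu/(1-\mu/m)$. Let $X_{ij}$ count these nodes. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_{i0},\mathbb P_{ij})\le\eta\sqrt{c_0\mathbb E_{i0}X_{ij}/2}\le\eta\sqrt{c_0\mathbb EX_{ij}}.$$

A non-root node can be in a state $x_i$ only after a door. A detour has at most $\rho\sum_{t<H}\mu^t\le\mu R/(\mu-1)$ such nodes in expectation. Thus
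$$\sum_{i,j}\mathbb EX_{ij}\le K+\frac{\mu TR}{\mu-1},$$
and Jensen's inequality gives (7).

For (8), let $\mathcal D_{ij}$ be the event that some non-root node plays $(x_i,A_j)$. Let $\mathbb P'$ be the law in which this pair has fertility $\mu$ at roots and $(1-2\eta)\mu$ elsewhere. The laws $\mathbb P'$ and $\mathbb P_{ij}$ can be coupled until $\mathcal D_{ij}$ occurs. Therefore
$$\begin{aligned}\mathrm{TV}(\mathbb P_{i0},\mathbb P_{ij})&\le\mathrm{TV}(\mathbb P_{i0},\mathbb P')+\mathbb P'[\mathcal D_{ij}]\\&\le2\,\mathrm{TV}(\mathbb P_{i0},\mathbb P')+\mathbb P_{i0}[\mathcal D_{ij}]\\&\le2\eta\sqrt{c_0\mathbb EX^{\rm root}_{ij}}+2\,\mathbb P[\mathcal D_{ij}],\end{aligned}$$
where $X_{ij}^{\rm root}$ counts only roots, so that $\sum_{i,j}X_{ij}^{\rm root}\le K$.

In the closed version, a detour must take a door at the root. The root then has a child with probability at most $\rho\mu$. An episode plays at most $H$ distinct pairs of a state and a super action, because all nodes at one step share the same pair. Hence
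$$\sum_{i,j}\mathbb P[\mathcal D_{ij}]\le H\rho\mu T=\mu^2HTR/G.$$
Averaging over $i$ and $j$ gives (8). ∎

### B.7 Proofs of Theorems 7 and 9

By the two loss bounds and Lemma 15, the regret averaged over the prior is at least
$$\max\{GT/4,\ \eta GK(1-\psi)/2\}.\tag{9}$$

*Proof of Theorem 9.* Use the open version with
$$\eta=\min\Big\{\frac14,\ \frac1{2c_1}\sqrt{\frac{SN}{K+T_0R}}\Big\}.\tag{10}$$
Every detour is a blunder, so $T\le T_0$. Then (7) gives $\psi\le1/2$, and (9) is at least $\eta GK/4$. ∎

*Proof of Theorem 7.* First take $T_0=(SNK^2/R)^{1/3}$, and choose $\eta$ by (10). Either $T>T_0$, or (7) gives $\psi\le1/2$. So (9) is at least $\frac G4\min\{T_0,\eta K\}$. Since $K\sqrt{SN/(T_0R)}=T_0$, this is
$$\Omega\big(G\min\{K,\sqrt{SNK},T_0\}\big).$$

Next use the closed version, with
$$T_1=\frac{SNG}{4c_1HR},\qquad\eta=\min\Big\{\frac14,\ \frac1{4c_1}\sqrt{\frac{SN}K}\Big\}.$$
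Either $T>T_1$, or (8) gives $\psi\le1/2$. So (9) is $\Omega(G\min\{K,\sqrt{SNK},T_1\})$.

The larger of the two bounds proves the theorem. ∎

### B.8 Proof of Theorem 8

Let $\eta=c(GK)^{-1/3}$, where $c=c(\mu)>0$ is small enough that $\eta H\le1/4$ for all $H$ and $K$. Take $c'=(c/(4\mu))^3$, so that $K\le c'G^2$ implies $\eta G\ge4\mu$.

There are two disjoint super actions. Action $A_0$ has reward $1$ and fertility $(1-\eta)\mu$. Action $A_1$ has reward $0$. Its fertility is $(1-2\eta)\mu$ in the instance $\mathcal M_-$ and $\mu$ in the instance $\mathcal M_+$.

We have $(1-\eta)^H\ge3/4$. Always playing $A_0$ therefore shows that both instances are $G/(2\mu)$-abundant and satisfy $\mu V_2^*\ge3G/4$. The gaps are as follows.

- In $\mathcal M_-$, the gap of $A_1$ at step $h$ is $(1-\eta)\mu+\eta\mu V^*_{h+1}$. This is at least $1/2$ at every node, and at least $\eta G/2$ at the root.
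- In $\mathcal M_+$, the gap of $A_0$ at the root is $\eta\mu V_2^*-(1-\eta)\mu\ge\eta G/2$.

Let $X$ count the nodes that play $A_1$. If $\mathbb E_-X\ge1/(2c_0\eta^2)$, then by (1) the regret on $\mathcal M_-$ is at least $1/(4c_0\eta^2)$.

Otherwise, Pinsker's inequality puts the two laws within $1/2$ in total variation. In each episode, the two probabilities of a wrong root action then sum to at least $1/2$. The two regrets therefore sum to at least $\eta GK/4$.

Both bounds are $\Omega((GK)^{2/3})$. ∎

## C. Proofs for Reward-Free Exploration

### C.1 Proof of Theorem 10

Apply Lemma 13 with $x=\Gamma^2G^2/\varepsilon^2$. The hypothesis says that $\tau(x)<K$. So the last completed run has quota $n\ge x$, and its plug-in error is at most $\varepsilon$.

For the simultaneous guarantee, use the second statement of Lemma 4 and multiply $x$ by $1+S/L$. ∎

### C.2 Proof of Theorem 11

Use the closed instances of Appendix B.6, with $r\equiv1$ and $\eta=8\varepsilon/G\le1/4$. Let $W$ be the fraction of states $x_i$ at which the output policy takes a wrong first action.

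The output policy loses at least $\eta GW$, so correctness gives $\mathbb P[W>1/8]\le\delta$. Hence $\mathbb EW\le1/8+7\delta/8<1/4$, and Lemma 15 forces $\psi>1/2$.

Since $T\le K$ and $R\ge1$, inequality (7) gives
$$K=\Omega\Big(\frac{SN}{R\eta^2}\Big)=\Omega\Big(\frac{SNG^2}{R\varepsilon^2}\Big).$$

One of the two terms in (8) must exceed $1/4$. Thus
$$K=\Omega\Big(\min\Big\{\frac{SNG^2}{\varepsilon^2},\ \frac{SNG}{HR}\Big\}\Big)=\Omega\Big(\frac{SNG}{HR}\Big),$$
where the last step uses $\varepsilon^2\le GR$. Combining the two bounds proves the theorem. ∎
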